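# A lower bound for adaptive regularization of a kink nonlinearity with full Newton steps and uniform mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the strategy of Févotte, Rappaport, and Vohralík for a convex energy whose flux has a kink. The kink is smoothed, Newton's method is applied with full steps, and a posteriori criteria decide when to change the smoothing and when to refine the mesh. These authors observed the optimal convergence rate with respect to the cumulative cost and asked for a proof. We show that this rate fails in general for square-integrable loads, whichever estimators and stopping criteria are used.

We take their nonlinearity with slope ratio at least 200, their regularization, and piecewise affine elements on uniformly refined meshes of the unit square. We fix the initial guess and the geometric scale of regularization parameters. For every load in a dense $G_\delta$ subset of $L^2$, every steering then produces infinitely many iterates whose error exceeds the optimal order by a factor $\exp(c\sqrt{\log \mathrm{Cost}})$. If optimal accuracy is demanded only of the last iterate on each mesh and of its regularization error, then infinitely many meshes need at least a constant times $\sqrt{\log \mathrm{DOFs}}$ Newton steps.

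**Key words:** nonsmooth nonlinearity, adaptive regularization, Newton's method, nested iteration, optimal cost, lower bound, laminate

## 1 Introduction

For a load $f\in L^2(\Omega)$, let $u\in H_0^1(\Omega)$ minimize

$$\mathcal J(v):=\int_\Omega \phi(|\nabla v|)-fv\,\mathrm d\boldsymbol x,$$

where the slope of $\phi'$ jumps from $1$ to $m$ at one point. Févotte, Rappaport, and Vohralík [6] smooth this kink at a scale $\epsilon$ and take full Newton steps. Error estimators tell their algorithm when to reduce $\epsilon$ and when to refine the mesh. In their experiments, the rate is optimal with respect to the cost, that is, the sum of the dimensions of all linear systems solved. A proof is proposed as future work in [6, §11]. We ask whether *any* choice of estimators and criteria can have this property.

Optimal cost is known for linearizations that contract uniformly, such as the Zarantonello iteration and the damped Newton method, see [7, 9, 10]. For full steps, the classical tools are nested iteration [2] and mesh independence [1], with a semismooth version in [11]. They require differentiability in function space, which a nonlinearity acting on $\nabla u$ lacks in the energy norm.

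On the negative side, full steps can cycle on piecewise affine algebraic systems [3, 8]. The closest work we know is that of Papadopoulos and Hintermüller [14], who study how active set iteration counts grow with the mesh for obstacle and Signorini problems. These results do not decide our question. Here the operator is strongly monotone and Lipschitz continuous uniformly in the mesh, each Newton loop starts from the previous result, and the smoothing may be steered with full knowledge of $f$.

Our contribution is a negative answer for $m\ge200$, piecewise affine elements, and uniform refinement of the unit square. The experiment of [6, §10.1.3] uses this setting with $m=10^4$. We fix the initial guess and the geometric scale of admissible $\epsilon$. Then, for generic $f\in L^2(\Omega)$ in the sense of Baire, no steering keeps the errors of all iterates within a polylogarithmic factor of $\mathrm{Cost}^{-1/2}$.

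The cause is an instability of the Newton step. We construct a laminate on which the error grows like $2^k$ during any prescribed number of steps $k$. The growth is set off by a small load that becomes visible only when the mesh is refined. Laminates are a standard tool for composites [13], and the use of deep laminates to build counterexamples is due to Faraco [5] and Conti, Faraco, and Maggi [4]. We borrow that geometry to construct a Newton orbit.

We describe the problem in §2 and the class of algorithms in §3, and state the results in §4. The unstable orbit is built in §5. A weighted estimate in §6 separates it from errors elsewhere in the domain. The loads are constructed in §7, and §8 lists open questions.

## 2 Continuous problem and regularization

### 2.1 Notation

Let $\Omega:=(0,1)^2$, and fix $m\ge200$, $\kappa:=m-1$, and $s_0>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm on a subset $D$. For a weight $\omega$ we set $\|v\|_\omega:=\|\omega^{1/2}v\|$. The coordinate vectors are $\boldsymbol e_1,\boldsymbol e_2$, and $\mathbf{curl}\,\psi:=(\partial_2\psi,-\partial_1\psi)$. Sets are identified up to null sets. Constants $C$ depend only on $m$.

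### 2.2 The kink energy

As in [6, §2.4], let

$$\phi'(s):=s+\kappa\max\{s-s_0,0\},\qquad \boldsymbol A(\boldsymbol p):=\phi'(|\boldsymbol p|)\frac{\boldsymbol p}{|\boldsymbol p|}.$$

The minimizer solves

$$(\boldsymbol A(\nabla u),\nabla v)=(f,v)\qquad\forall v\in H_0^1(\Omega).\tag{2.1}$$

Since $\mathcal J(v)-\mathcal J(u)\ge\frac12\|\nabla(v-u)\|^2$, our lower bounds pass to the energy difference and to every guaranteed estimator of it.

Odd reflection across the sides of $\Omega$ turns (2.1) into a periodic problem. Difference quotients and strong monotonicity then give $u\in H^2(\Omega)$ with $\|D^2u\|\le C\|f\|$. Conversely, $|\nabla\cdot\boldsymbol A(\nabla v)|\le C|D^2v|$ almost everywhere for $v\in H^2(\Omega)$.

### 2.3 Regularization and the linearized flux

The regularization [6, (2.25)] is $\phi_\epsilon':=\phi'+\rho_\epsilon$, where

$$\rho_\epsilon(s):=\tfrac\kappa2\big(\gamma_\epsilon(s-s_0)-\gamma_\epsilon(s_0)\big),\qquad\gamma_\epsilon(t):=\sqrt{t^2+\epsilon^2}-|t|.$$

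It defines a flux $\boldsymbol A_\epsilon$ and a solution $u^\epsilon$ as above. The Jacobian $\mathbb H_\epsilon:=D\boldsymbol A_\epsilon$ is symmetric, with eigenvalues $\phi''_\epsilon(|\boldsymbol p|)$ and $\phi_\epsilon'(|\boldsymbol p|)/|\boldsymbol p|$ in $[1,m]$. It is continuous for $\epsilon>0$. We let $\mathbb H_0$ be the identity on the circle $|\boldsymbol p|=s_0$. The linearized flux is

$$\boldsymbol L_\epsilon(\boldsymbol p,\boldsymbol q):=\boldsymbol A_\epsilon(\boldsymbol p)+\mathbb H_\epsilon(\boldsymbol p)(\boldsymbol q-\boldsymbol p).$$

**Lemma 2.1** (Dependence on the linearization point)**.** *If $|\boldsymbol q-\boldsymbol p|\le\Gamma\big||\boldsymbol p|-s_0\big|$ with $\Gamma\ge0$, then for all $\boldsymbol p'\in\mathbb R^2$ and $\epsilon>0$,*

$$|\boldsymbol L_\epsilon(\boldsymbol p',\boldsymbol q)-\boldsymbol L_0(\boldsymbol p,\boldsymbol q)|\le C(1+\Gamma)\big(|\boldsymbol p'-\boldsymbol p|+\epsilon\big).$$

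*Proof.* The difference equals

$$\boldsymbol A_\epsilon(\boldsymbol p')-\boldsymbol A(\boldsymbol p)+\mathbb H_\epsilon(\boldsymbol p')(\boldsymbol p-\boldsymbol p')+\big(\mathbb H_\epsilon(\boldsymbol p')-\mathbb H_0(\boldsymbol p)\big)(\boldsymbol q-\boldsymbol p).$$

Since $|\rho_\epsilon|\le\kappa\epsilon/2$, only the last term needs attention. We may assume $t:=\big||\boldsymbol p|-s_0\big|>0$, and it suffices to show

$$|\mathbb H_\epsilon(\boldsymbol p')-\mathbb H_0(\boldsymbol p)|\le C\big(|\boldsymbol p'-\boldsymbol p|+\epsilon\big)/t.$$

This is clear if $|\boldsymbol p'-\boldsymbol p|\ge t/2$. On the disc of radius $t/2$ about $\boldsymbol p$, the matrix $\mathbb H_0$ has Lipschitz constant $C/t$. Moreover, both $|\rho_\epsilon'(s)|$ and $|\rho_\epsilon(s)|/s$ are at most $\kappa\epsilon/(2|s-s_0|)$. Hence $|\mathbb H_\epsilon-\mathbb H_0|\le C\epsilon/t$ on that disc. □

## 3 Discrete problem and steering

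### 3.1 Finite element spaces

For $\ell\ge1$, divide $\Omega$ into squares of side $h_\ell:=2^{-\ell}$ and cut each along its rising diagonal. Call this mesh $\mathcal T_\ell$. Let $V_\ell\subset H_0^1(\Omega)$ be the piecewise affine space and $I_\ell$ the nodal interpolant. If $f\ne0$, there is $c_u>0$ such that

$$c_uh_\ell\le\min_{v\in V_\ell}\|\nabla(u-v)\|\le Ch_\ell\|f\|\qquad\forall\ell\ge1.\tag{3.1}$$

For the lower bound, let $\Pi_\ell$ take elementwise means. For $q\in H^1(\Omega)$, the quantity $h_\ell^{-2}\|q-\Pi_\ell q\|^2$ tends to the integral of a positive definite quadratic form in $\nabla q$. This follows from Taylor's formula for smooth $q$, and then from density and the Poincaré inequality. We apply it to the components of $\nabla u$, which are not both constant. Nestedness covers the small values of $\ell$.

### 3.2 Runs

Fix a first level $\ell_1$, an initial guess $u_0\in V_{\ell_1}$, a first parameter $\epsilon_1>0$, and a factor $C_\epsilon\in(0,1)$.

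**Definition 3.1** (Run)**.** *A run is any sequence $(\ell_n,\epsilon_n)_{n\ge1}$ with*

$$\ell_{n+1}-\ell_n\in\{0,1\},\qquad\epsilon_{n+1}/\epsilon_n\in\{C_\epsilon,1,C_\epsilon^{-1}\}.$$

*Its iterates $u_n\in V_{\ell_n}$ solve*

$$(\boldsymbol L_{\epsilon_n}(\nabla u_{n-1},\nabla u_n),\nabla v)=(f,v)\qquad\forall v\in V_{\ell_n}.\tag{3.2}$$

Algorithm 1 of [6] produces a run when it is used with uniform refinement and zero tolerance, each Newton loop starting from the last iterate. So does every variant with other estimators or stopping criteria. We put

$$E_n:=\|\nabla(u-u_n)\|,\qquad E_n^{\rm reg}:=\|\nabla(u-u^{\epsilon_n})\|,\qquad\mathrm{Cost}_n:=\sum_{i=1}^n\dim V_{\ell_i}.$$

This is the cost of [6, (10.5)]. By (3.1), the optimal order is $E_n=O(\mathrm{Cost}_n^{-1/2})$. If $\ell_n\to\infty$, we write $n(\ell)$ for the last step on level $\ell$.

## 4 Lower bounds for the error and the cost

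Given $a,c>0$, put $\nu_\ell:=\lfloor c\sqrt\ell\rfloor$. Let $\mathcal O_\ell$ be the set of loads $f\in L^2(\Omega)$ with the following property. Whenever a run satisfies $\ell_n=\ell$, $\ell_{n+1}=\ell+1$, and

$$n\le h_\ell^{-a},\qquad E_n+\min\{E_{n-1},E_n^{\rm reg}\}\le h_\ell^{1-a},\tag{4.1}$$

it also satisfies

$$E_{n+k}>2^{\nu_\ell}h_\ell\qquad\text{for all }7\nu_\ell\le k\le8\nu_\ell.\tag{4.2}$$

**Theorem 4.1** (Loss of accuracy after refinement)**.** *In the setting of §2–§3, there are $a,c>0$, depending only on $m$, and a dense $G_\delta$ set $\mathcal G\subset L^2(\Omega)$ of nonzero loads such that every $f\in\mathcal G$ belongs to $\mathcal O_\ell$ for infinitely many $\ell$.*

The set $\mathcal G$ may depend on the data fixed in §2.1 and §3.2, but it is the same for all runs. The proof is given in §7.

**Corollary 4.2** (No steering has optimal cost)**.** *Let $f\in\mathcal G$.*

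*(i) Every run satisfies*

$$\limsup_{n\to\infty}\ E_n\,\mathrm{Cost}_n^{1/2}\exp\Big(-\frac c5\sqrt{\log\mathrm{Cost}_n}\Big)=\infty.$$

*(ii) Every run with $\ell_n\to\infty$ and $E_{n(\ell)}+E_{n(\ell)}^{\rm reg}=O(h_\ell)$ satisfies*

$$\limsup_{\ell\to\infty}\frac{n(\ell)-n(\ell-1)}{\sqrt\ell}\ge c.$$

*Proof.* (i) Suppose that the upper limit is finite. Then $E_n\to0$, and (3.1) gives $\ell_n\to\infty$ and $\mathrm{Cost}_n\le h_{\ell_n}^{-2-o(1)}$. Since $\dim V_\ell\ge h_\ell^{-2}/4$, we obtain

$$n(\ell)\le h_\ell^{-o(1)},\qquad E_n=O\big(h_{\ell_n}\exp(\tfrac{2c}5\sqrt{\ell_n})\big).$$

Thus (4.1) holds at $n=n(\ell)$ for all large $\ell$. Step $n+8\nu_\ell$ is taken on a level between $\ell$ and $2\ell$, so its error is $O\big(h_\ell\exp(\frac{2\sqrt2}5c\sqrt\ell)\big)$. This contradicts (4.2), because $2\sqrt2/5<\log2$.

(ii) Suppose that the upper limit is less than $c$. Then $n(\ell)=O(\ell^{3/2})$, so (4.1) again holds for large $\ell$. The levels $\ell+1,\dots,\ell+8\nu_\ell$ each receive fewer than $\nu_\ell$ steps. Hence one of the iterates in (4.2) is the last on its level, and its error is $O(h_\ell)$. This is a contradiction. □

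**Remark 4.3** (Damping)**.** A Newton step of length $1/m$ multiplies the discrete regularized energy error by at most $1-m^{-2}$. Also, $\|\nabla(u-u^\epsilon)\|\le\kappa\epsilon/2$. With $\epsilon\simeq h_\ell$, a fixed number of damped steps per level therefore gives the optimal order for every $f\in L^2(\Omega)$, by the usual nested iteration argument, cf. [10]. The loss in Corollary 4.2 is caused by the full step.

## 5 An unstable orbit on a laminate

Near the gradient $s_0\boldsymbol e_1$, the material has stiffness $1$ or $m$ in the direction $\boldsymbol e_1$, according to the side of the kink. We place a fibre next to a chain made of a long piece and a short piece. When the fibre and the long piece turn stiff in the same step, the short piece must absorb their mismatch, and its strain becomes large. It contains a smaller copy of the structure, which turns stiff in the next step.

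Throughout this section, $h:=h_\ell$, and $K\ge3$ is an integer. The numbers $\Lambda\ge32$ and $R$ are integer powers of two with

$$\Theta:=\Lambda^{2K+4}\le R/h.$$

We put $\delta:=32^K\Lambda^{-1/2}$. Coordinates are centered at a point of $R\mathbb Z^2\cap\Omega$ at distance more than $4R$ from $\partial\Omega$.

### 5.1 Geometry

To *split* a set $D$ in direction $\iota\in\{1,2\}$, with period $p$ and fraction $\theta$, means to divide it into

$$D_*:=\{\boldsymbol x\in D:\ x_\iota/p\in[0,\theta)+\mathbb Z\}\quad\text{and}\quad D\setminus D_*.$$

Start from $N:=(0,R)\times(0,R\Lambda^{-2})$, put $p_i:=R\Lambda^{-3-i}$, and perform the following splittings, for $0\le i<K$.

| $D$ | direction | period | fraction | $D_*$ | $D\setminus D_*$ |
|---|---|---|---|---|---|
| $N$ | 1 | $p_0$ | $1/32$ | $S_0$ | $T$ |
| $S_i$ | 2 | $p_{2i+1}$ | $1/2$ | $S_i'$ | $P_i$ |
| $S_i'$ | 1 | $p_{2i+2}$ | $1/32$ | $S_{i+1}$ | $Q_i$ |
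| $T$ | 1 | $h$ | $1/2$ | $T_+$ | $T_-$ |

Each set split with period $p$ is a union of squares of a dyadic grid of side at least $\Lambda p/32$. In particular, $|D_*|=\theta|D|$.

The *phases* $T_\pm$, $P_i$, $Q_i$, $S_K$ partition $N$. The functions $\chi_D:=1_{D_*}-\theta1_D$, together with $1_N$, form an orthogonal basis of the functions that are constant on each phase and zero outside $N$. Let $\mathcal X$ be the span of the $\chi_D$ of direction 1.

### 5.2 The model iteration

Define the gap $g$ and the source $F$ by

$$g|_T:=1,\quad g|_{P_i}:=16^i,\quad g|_{Q_i}:=\tfrac14\,16^i,\quad g|_{S_K}:=16^K,$$

$$F:=\lambda(1_{T_+}-1_{T_-}),\qquad\lambda:=1+\frac32\,\frac{m+1}{m-1},$$

with $g=0$ outside $N$. Starting from $\xi^0:=0$, let $\xi^k\in\mathcal X$ solve

$$\sigma^k:=\xi^k+\kappa1_{\{\xi^{k-1}>g\}}(\xi^k-g)-F\ \perp\ \mathcal X.\tag{5.1}$$

This linear problem is positive definite and so has a unique solution. A phase is *active* in step $k$ if $\xi^{k-1}>g$ on it.

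**Proposition 5.1** (Exponential growth)**.** *For $0\le k\le K$,*

$$|\xi^k|\le7g,\qquad|\xi^k-g|\ge\frac g{6m}.\tag{5.2}$$

*For $3\le k\le K$,*

$$\|\xi^k\|\ge2^{k-5}|N|^{1/2}.\tag{5.3}$$

*Proof.* The case $k=0$ is clear. We show by induction that no phase is active in step 1, that only $T_+$ is active in step 2, and that the active phases in step $j+3$ are

$$T_+,\quad Q_0,\quad Q_{j-1},\quad Q_j,\quad P_j,\tag{5.4}$$

with $Q_{-1}$ omitted. In step 1 we have $\xi^1=F$. This satisfies (5.2) and exceeds $g$ exactly on $T_+$.

*Equations for the later steps.* We drop the index $k$. Problem (5.1) says three things: $\xi$ has mean zero; the means of $\xi$ agree on the two parts of each splitting of direction 2; and the means of $\sigma$ agree on the two parts of each splitting of direction 1. Writing $\langle\cdot\rangle$ for means, set

$$X_i:=\frac{\langle\xi\rangle_{S_i}}{16^i},\quad W_i:=\frac{\xi|_{Q_i}}{16^i},\quad Y_i:=\frac{\langle\sigma\rangle_{S_i'}}{16^i},\quad Z_i:=\frac{2\langle\sigma\rangle_{S_i}}{16^i}.$$

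Then $\xi|_{P_i}=16^iX_i$, and $Z_i=Y_{i-1}/8$ for $i\ge1$. Furthermore,

$$\begin{aligned}X_i&=\tfrac{31}{32}W_i+\tfrac12X_{i+1},\\
W_i&=\begin{cases}Y_i&Q_i\text{ inactive},\\ \frac14+\frac1m(Y_i-\frac14)&Q_i\text{ active},\end{cases}\\
Z_i-Y_i&=\begin{cases}X_i&P_i\text{ inactive},\\1+m(X_i-1)&P_i\text{ active}.\end{cases}\end{aligned}\tag{5.5}$$

Since $T_+$ is active and $T_-$ is not,

$$\xi|_{T_+}=1+\frac{Z_0/2+\lambda-1}m,\qquad\xi|_{T_-}=\frac{Z_0}2-\lambda.$$

The zero mean of $\xi$ now gives

$$Z_0=3-\vartheta X_0,\qquad\vartheta:=\frac{4m}{31(m+1)}<0.13.\tag{5.6}$$

We shall always find $0\le X_0\le3/2$. Hence $\xi|_{T_+}-1\in[2/m,4/m]$ and $\xi|_{T_-}\in[-2,0]$, which settles these two phases. If $S_i$ contains no active phase, then $\sigma=\xi$ there, and the conditions on the means make $\xi$ constant on $S_i$.

*Step 2.* Here $\xi=3/(2+\vartheta)\in[1.4,1.5]$ on $S_0$. This exceeds the gaps of $P_0$ and $Q_0$. All other gaps in $S_0$ are at least 4.

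*Step $j+3$.* Here $\xi=16^jY_j$ on $S_{j+1}$, so $X_{j+1}=Y_j/16$. For $0\le i\le j$, equations (5.5) take one of three forms.

(a) If $1\le i\le j-2$, neither $P_i$ nor $Q_i$ is active, and

$$X_i=\frac{31Z_i+16X_{i+1}}{63},\qquad Y_i=\frac{32Z_i-16X_{i+1}}{63}.$$

(b) If $i<j$ and $i\in\{0,j-1\}$, only $Q_i$ is active, and

$$X_i=\frac{31}{32}\Big(\frac14+\frac{Y_i-1/4}m\Big)+\frac{X_{i+1}}2,\qquad Y_i=Z_i-X_i.$$

For $i=0$, the second equation is $Y_0=3-(1+\vartheta)X_0$.

(c) If $i=j$, both are active, and

$$Y_j=\frac{\frac{97}4(m-1)+32Z_j}{m+63},\qquad X_j=1-\frac{1+Y_j-Z_j}m.$$

Consider the box in which $X_i\in[-\frac18,1]$ for $i\le j$ and $Y_i\in[-1,3]$ for $i<j$. On it, $Z_i\in[-\frac18,\frac38]$ for $i\ge1$, and $Z_0\in[2,4]$. Evaluate the right-hand sides above on this box, inserting in (b) and (c) the value of the first formula into the second. Since $m\ge200$, we obtain the following ranges.

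| case | $X_i$ | $Y_i$ |
|---|---|---|
| (a) | $[-0.1,\ 0.44]$ | $[-1/3,\ 2/9]$ |
| (b), $i\ge1$ | $[0.17,\ 0.76]$ | $[-0.89,\ 0.205]$ |
| (b), $i=0$ | $[0.17,\ 0.76]$ | $[2,\ 3]$ |
| (c) | $[0.87,\ 1-15/m]$ | $[18,\ 25]$ |

The formulas thus map the box continuously into itself. By Brouwer's theorem they have a fixed point, and this yields the unique solution of (5.1). Its values lie in the tabulated ranges.

We now read off the next active set.

- On $P_i$ with $i\le j$, we have $\xi/g=X_i<1$.
- On $Q_i$ with $i\le j$, the number $\xi/g-1$ equals $4Y_i-1$ in case (a) and $(4Y_i-1)/m$ otherwise. It is positive exactly for $i\in\{0,j\}$.
- On $S_{j+1}$, we have $16^{-j}\xi\in[18,25]$. Meanwhile $16^{-j}g$ equals 4 on $Q_{j+1}$, equals 16 on $P_{j+1}$, and is at least 64 elsewhere.

This proves (5.4) for $j+1$. The same ranges give (5.2), the smallest margin being $0.18/m$ in case (b). Finally,

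$$\|\xi^{j+3}\|^2\ge18^2\,256^j|S_{j+1}|=\frac{324}{2048}\,4^j|N|\ge4^{j-2}|N|,$$

which is (5.3). □

### 5.3 Realization by gradients and divergence-free fields

**Lemma 5.2** (Potentials)**.** *For $1\le k\le K$, there are $z^k\in V_{\ell+1}$ and a Lipschitz function $\psi^k$, both supported in $[0,R]^2$, such that*

$$\|\nabla z^k-\xi^k\boldsymbol e_1\|+\|\mathbf{curl}\,\psi^k-\sigma^k\boldsymbol e_1\|\le C\delta|N|^{1/2}.$$

*Proof.* Consider a splitting of $D$ with data $\iota,p,\theta$. Let $\Psi(x_\iota)$ be the primitive of the periodic profile of $\chi_D$, with $\Psi(0)=0$. It is 1-Lipschitz, takes values in $[0,p]$, and is affine on each triangle of $\mathcal T_{\ell+1}$. Put

$$\psi_D:=I_{\ell+1}\min\{\Psi,\operatorname{dist}(\cdot,\mathbb R^2\setminus D)\}.$$

Then $|\nabla\psi_D|\le\sqrt2$. Also $\nabla\psi_D=\chi_D\boldsymbol e_\iota$, except at points of $D$ within distance $2p$ of $\partial D$. These have measure at most $C|D|/\Lambda$, so

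$$\|\nabla\psi_D-\chi_D\boldsymbol e_\iota\|^2\le C|N|/\Lambda.$$

The field $1_N\boldsymbol e_2$ is approximated to the same accuracy by the gradient of $\zeta_1(x_1)\zeta_2(x_2)$. Here both factors are piecewise affine and vanish outside $[0,R]$. The first equals 1 on $[R/\Lambda,R-R/\Lambda]$. The second takes the values $0,R\Lambda^{-2},0$ at the points $0,R\Lambda^{-2},R$.

Now $\xi^k$ is a combination of the $\chi_D$ of direction 1, and $\sigma^k$ is a combination of $1_N$ and the $\chi_D$ of direction 2. There are $2K+3$ basis functions, and the coefficients are at most $C16^K$ by (5.2). Summing the potentials proves the claim. □

**Lemma 5.3** (Gap and source)**.**

*(i) There are a smooth function $b$, supported in the disc of radius $4R$, and a set $G\subset N$ such that*

$$\partial_1b=-g\text{ on }G,\quad|N\setminus G|\le C|N|/\Lambda,\quad|\nabla b|\le C\Theta^2,\quad\|D^2b\|\le C\Theta^3.$$

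*(ii) There is a function $\tilde F$, piecewise constant on $\mathcal T_{\ell+1}$ and zero outside $N$, such that*

$$|\tilde F|\le3,\qquad\|\tilde F-F\|^2\le C|N|/\Lambda,\qquad(\tilde F,\partial_1v)=0\quad\forall v\in V_\ell.$$

*Proof.* (i) We have $g\le\Theta$, and $g$ is constant on the squares of a grid of side $\Lambda R/(32\Theta)$. Let $\tilde g$ be its mollification with radius $R/\Theta$, and let $G:=N\cap\{\tilde g=g\}$. Put

$$b(\boldsymbol x):=-\zeta(x_1/R)\int_{-\infty}^{x_1}\tilde g(t,x_2)\,\mathrm dt,$$

where $\zeta$ is a fixed smooth function equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. The bounds follow from $|D^i\tilde g|\le C\Theta(\Theta/R)^i$ for $i\le2$.

(ii) Two triangles of $\mathcal T_\ell$ sharing a horizontal edge form a parallelogram on which $\partial_1v$ is constant. If this parallelogram lies in $T$, then $F$ has mean zero on it. Let $\tilde F:=F$ on all such parallelograms and $\tilde F:=0$ elsewhere. The two functions differ only within distance $3h$ of $\partial T$. □

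## 6 Localization of the linearized problems

The disturbance that starts the orbit will be much smaller than the total discretization error. The next lemma keeps the two apart. It is a weighted perturbation estimate in the spirit of Meyers [12].

**Lemma 6.1** (Weighted stability)**.** *There is $\beta\in(0,1]$, depending only on $m$, with the following property.**Let the disc of radius $r_2$ about $\boldsymbol y$ be compactly contained in $\Omega$, let $h_\ell\le r_1\le r_2$, and put*

$$\omega(\boldsymbol x):=\left(\frac{r_1}{\max\{r_1,\min\{|\boldsymbol x-\boldsymbol y|,r_2\}\}}\right)^\beta.$$

*Let $\mathbb H$ be a measurable symmetric matrix field with eigenvalues in $[1,m]$. If $w\in V_\ell$ satisfies $(\mathbb H\nabla w,\nabla v)=(\boldsymbol g,\nabla v)$ for all $v\in V_\ell$, then $\|\nabla w\|_\omega\le3\|\boldsymbol g\|_\omega$.*

*Proof.* Write $r:=|\boldsymbol x-\boldsymbol y|$, and let $\bar w(r)$ be the mean of $w$ over the circle of radius $r$. The function

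$$\varphi:=\omega w+\int_r^\infty\omega'(t)\bar w(t)\,\mathrm dt$$

lies in $H_0^1(\Omega)$, and $\nabla\varphi-\omega\nabla w=\omega'(w-\bar w)\nabla r$. Since $|\omega'|\le\beta\omega/r$, the Wirtinger inequality on circles gives

$$\|\nabla\varphi-\omega\nabla w\|_{1/\omega}\le\beta\|\nabla w\|_\omega.$$

Let $\mathcal I$ be the Scott–Zhang projection onto $V_\ell$ [15]. It satisfies $\|\nabla\mathcal Iv\|_\triangle\le C\|\nabla v\|_{\tilde\triangle}$ for each triangle $\triangle$ with patch $\tilde\triangle$.

Let $\omega_\triangle$ be a value of $\omega$ on $\triangle$. Since $|\nabla\log\omega|\le\beta/h_\ell$, the weight is comparable to $\omega_\triangle$ on $\tilde\triangle$, and $|\omega-\omega_\triangle|\le C\beta\omega_\triangle$ there. On $\triangle$ we have

$$\nabla\mathcal I\varphi-\omega\nabla w=\nabla\mathcal I(\varphi-\omega_\triangle w)+(\omega_\triangle-\omega)\nabla w.$$

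Summation yields $\|\nabla\mathcal I\varphi-\omega\nabla w\|_{1/\omega}\le C_0\beta\|\nabla w\|_\omega$, with an absolute constant $C_0\ge1$. Testing with $\mathcal I\varphi$, we find

$$\|\nabla w\|_\omega^2\le(1+C_0\beta)\|\boldsymbol g\|_\omega\|\nabla w\|_\omega+mC_0\beta\|\nabla w\|^2_\omega.$$

The choice $\beta:=1/(2mC_0)$ finishes the proof. □

## 7 Construction of the loads

### 7.1 A dense set of prepared loads

Call a load $f^\circ$, with solution $u^\circ$, *prepared* if two conditions hold. First, $\nabla u^\circ=s_0\boldsymbol e_1$ on some open square $\Omega^\circ\subset\Omega$. Second, there are $t>0$ and $\varphi\in C_c^\infty(\Omega)$, vanishing on $\Omega^\circ$, such that

$$(\boldsymbol A_\epsilon(\nabla u^\circ)-\boldsymbol A(\nabla u^\circ),\nabla\varphi)\ge\min\{\epsilon,t\}\qquad\forall\epsilon>0.\tag{7.1}$$

**Lemma 7.1** (Density)**.** *Prepared loads are dense in $L^2(\Omega)$.*

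*Proof.* Let $f$ have solution $u$. Take a small disc $B\subset\Omega$ of radius $r$, with its center as origin. We modify $u$ inside $B$ three times.

First, let $l$ be the affine function with the same mean and mean gradient as $u$ on $B$. Subtract $(u-l)$ times a standard cutoff that equals 1 on $B/2$. By the Poincaré inequality, the Hessian changes by at most $C\|D^2u\|_B$ in $L^2$.

Second, add

$$\zeta\Big(\frac1q\log\frac r{2|\boldsymbol x|}\Big)\,(s_0\boldsymbol e_1-\nabla l)\cdot\boldsymbol x,$$

where $\zeta$ is smooth, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$. The Hessian of this function has norm $O(q^{-1/2})$ as $q\to\infty$. The gradient is now $s_0\boldsymbol e_1$ on some square $(-4r_0,4r_0)^2$.

Third, subtract $t$ times a smooth function supported in that square. On $(-3r_0,3r_0)^2$, let this function depend only on $x_1$, with derivative 1 for $x_1<-2r_0$ and derivative 0 for $x_1>-r_0$.

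Call the result $u^\circ$, and put $f^\circ:=-\nabla\cdot\boldsymbol A(\nabla u^\circ)$. For large $q$ and small $t<s_0$, we have $\|f-f^\circ\|\le C\|D^2u\|_B+r$, which tends to zero with $r$.

Take $\Omega^\circ:=(0,r_0)^2$ and $\varphi:=\varphi_1(x_1)\varphi_2(x_2)$. Here $\varphi_2$ has support in $(-r_0,r_0)$ and integral 1. The derivative $\varphi_1'$ is supported in the intervals $(-3r_0,-2r_0)$ and $(-r_0,0)$, with integrals $-1$ and $1$. The left-hand side of (7.1) is then

$$\rho_\epsilon(s_0)-\rho_\epsilon(s_0-t)=\tfrac\kappa2\big(\epsilon+t-\sqrt{\epsilon^2+t^2}\big)\ge\tfrac\kappa4\min\{\epsilon,t\}.\qquad\square$$

### 7.2 One perturbation for all runs

**Proposition 7.2** (Unstable loads)**.** *There are $a,c>0$, depending only on $m$, such that every prepared load $f^\circ$ is the $L^2$-limit of loads $f_\ell\in\mathcal O_\ell$, defined for all large $\ell$.*

*Proof.* All inequalities below hold for $\ell$ sufficiently large, uniformly over runs. Constants in $O(\cdot)$ may depend on $f^\circ$ and on the fixed data.

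*Step 1: parameters.* Let $M$ be a positive integer depending only on $m$, to be chosen in Step 6. Put $a:=\beta/20$, $c:=1/(64\sqrt M)$, $h:=h_\ell$, $\nu:=\nu_\ell$, and

$$K:=8\nu,\qquad\Lambda:=2^{MK},\qquad R:=2^{-\lfloor\ell/2\rfloor},$$

$$J:=\lceil h^{-a}\rceil,\qquad\mu:=2^{-5\nu}hJ^{-1/2},\qquad\tau:=\mu|N|^{-1/2}.$$

Since $\log_2\Theta\le3MK^2\le\ell/20$ and $\tau=\mu\Lambda/R$, we have

$$\Theta\le h^{-1/20},\qquad\Lambda=h^{-o(1)},\qquad\tau\le h^{1/2},\qquad2h^{1+a}\le\delta\mu.\tag{7.2}$$

In particular, §5 applies.

*Step 2: placing the laminates.* Choose a set $\mathcal Y\subset R\mathbb Z^2$ of $\lceil h^{-5a}\rceil$ points such that the discs $B_{\boldsymbol y}$ of radius $h^{3a}$ about them are disjoint and lie in the concentric half of $\Omega^\circ$. Put

$$u^\flat:=u^\circ+\tau\sum_{\boldsymbol y\in\mathcal Y}b(\cdot-\boldsymbol y),\qquad f^\flat:=-\nabla\cdot\boldsymbol A(\nabla u^\flat).$$

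The supports of the summands are disjoint. Lemma 5.3 and (7.2) give

$$\|f^\flat-f^\circ\|+\|D^2u^\flat\|_{\Omega^\circ}\le Ch^{-5a/2}\tau\Theta^3\le h^{1/5}.\tag{7.3}$$

*Step 3: selecting the laminates to be disturbed.* Consider the initial segments of runs with length $n\le h^{-a}$ and $\ell_n=\ell$. There are at most $6^J$ of them. Compute their iterates with the load $f^\flat$, and keep the segments for which $\|\nabla(u_n-u^\flat)\|\le2h^{1-a}$. For such a segment, call $\boldsymbol y$ *clean* if

$$\|\nabla(u_n-u^\flat)\|_{B_{\boldsymbol y}}\le h^{1+a}.\tag{7.4}$$

At most $4h^{-4a}\le|\mathcal Y|/256$ points are not clean. A uniformly random subset of $J$ points contains $J/2$ or more of them with probability at most $2^J256^{-J/2}=8^{-J}$. Hence there is one set $\mathcal Y_*\subset\mathcal Y$ of $J$ points that contains at least $J/2$ clean points for every kept segment.

*Step 4: the hidden load.* Put $\Phi:=\tau\sum_{\boldsymbol y\in\mathcal Y_*}\tilde F(\cdot-\boldsymbol y)$, so that $\|\Phi\|\le Ch$. Define $f^\sharp\in V_{\ell+K}$ by

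$$(f^\sharp,v)=(\Phi,\partial_1v)\qquad\forall v\in V_{\ell+K}.$$

The jumps of $\Phi$ are at most $6\tau$, and they lie on mesh edges of total length at most $CJ|N|/h$. Integration by parts and the discrete trace inequality on $\mathcal T_{\ell+K}$ give

$$\|f^\sharp\|\le C\tau(J|N|/h)^{1/2}(2^{-K}h)^{-1/2}=C2^{-\nu}.$$

Thus $f_\ell:=f^\flat+f^\sharp$ tends to $f^\circ$.

By Lemma 5.3(ii), $f^\sharp$ is orthogonal to $V_\ell$. The loads $f_\ell$ and $f^\flat$ therefore produce the same iterates up to level $\ell$. Moreover, the solution $u$ for $f_\ell$ satisfies

$$\|\nabla(u-u^\flat)\|\le\|f^\sharp\|_{H^{-1}(\Omega)}\le Ch\|f^\sharp\|\le h.\tag{7.5}$$

From now on, take the load $f_\ell$ and a run with $\ell_n=\ell$, $\ell_{n+1}=\ell+1$, and (4.1). By (7.5), its initial segment was kept in Step 3.

*Step 5: the regularization parameter is small.* By (4.1) and (7.5), one of the pairs $(u_{n-1},u_n)$ and $(u^{\epsilon_n},u^{\epsilon_n})$ has both entries within $2h^{1-a}$ of $u^\flat$ in the norm $\|\nabla\cdot\|$. Call this pair $(w',w)$. For $v\in V_\ell$,

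$$(\boldsymbol L_{\epsilon_n}(\nabla w',\nabla w),\nabla v)=(f_\ell,v)=(\boldsymbol A(\nabla u^\flat),\nabla v).$$

Also, $\|\boldsymbol L_{\epsilon_n}(\nabla w',\nabla w)-\boldsymbol A_{\epsilon_n}(\nabla u^\flat)\|\le Ch^{1-a}$.

Take $v=I_\ell\varphi$. Since $|\boldsymbol A_\epsilon(\boldsymbol p)-\boldsymbol A(\boldsymbol p)|\le\kappa|\boldsymbol p|$, replacing $v$ by $\varphi$ costs $O(h)$. As $u^\flat=u^\circ$ on the support of $\varphi$, (7.1) yields $\epsilon_n=O(h^{1-a})$. Consequently,

$$\epsilon_{n+k}\le C_\epsilon^{-K}\epsilon_n\le h^{1-a-o(1)},\qquad0\le k\le K.\tag{7.6}$$

*Step 6: the iterates follow the model orbit.* Fix a clean $\boldsymbol y\in\mathcal Y_*$ and center the objects of §5 there. Let $\omega$ be the weight of Lemma 6.1 with $r_1=2R$ and $r_2=h^{3a}$. Then $\omega=1$ on $N$. Since $r_1/r_2\le h^{1/4}$,

$$\|v\|_\omega\le\|v\|_{B_{\boldsymbol y}}+h^{5a/2}\|v\|.\tag{7.7}$$

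Together with (7.3), (7.6), and the interpolation estimate in $H^2$, this gives

$$\|\nabla(u^\flat-I_\ell u^\flat)\|_\omega+\|\Phi-\tau\tilde F\|_\omega+\epsilon_{n+k}\|1\|_\omega\le h^{1+a}.\tag{7.8}$$

Define the reference fields and their discrete counterparts by

$$\boldsymbol p^k:=\nabla u^\flat+\tau\xi^k1_G\boldsymbol e_1,\qquad U^k:=I_\ell u^\flat+\tau z^k\in V_{\ell+1}.$$

Lemmas 5.2 and 5.3, with (7.2) and (7.8), yield

$$\|\nabla U^k-\boldsymbol p^k\|_\omega\le C\delta\mu,\qquad1\le k\le K.\tag{7.9}$$

On $G$ we have $\boldsymbol p^k=s_0\boldsymbol e_1+\tau(\xi^k-g,\partial_2b)$, which is within $C\tau\Theta^2$ of $s_0\boldsymbol e_1$. By (7.2), second-order Taylor remainders at this distance are $O(\tau^2\Theta^4)=o(\tau/\Lambda)$. In particular,

$$|\boldsymbol p^k|-s_0=\tau(\xi^k-g)+o(\tau/\Lambda)\qquad\text{on }G.$$

By (5.2) and $g\ge1/4$, this number has the sign of $\xi^k-g$ and modulus at least $\tau g/(12m)$. Since $|\xi^k-\xi^{k-1}|\le14g$, we get

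$$|\boldsymbol p^k-\boldsymbol p^{k-1}|\le168m\,\big||\boldsymbol p^{k-1}|-s_0\big|.\tag{7.10}$$

This also holds outside $G$, where the left-hand side vanishes.

For $|\boldsymbol p|<s_0$ we have $\boldsymbol L_0(\boldsymbol p,\boldsymbol q)=\boldsymbol q$. For $|\boldsymbol p|>s_0$, the flux is the smooth map $m\boldsymbol p-\kappa s_0\boldsymbol p/|\boldsymbol p|$, whose linearization at $s_0\boldsymbol e_1$ is $\boldsymbol q+\kappa(q_1-s_0)\boldsymbol e_1$. Therefore

$$\boldsymbol L_0(\boldsymbol p^{k-1},\boldsymbol p^k)-\boldsymbol A(\nabla u^\flat)\overset{(5.1)}=1_G\big(\tau(\sigma^k+F)\boldsymbol e_1+o(\tau/\Lambda)\big).$$

By Lemmas 5.2 and 5.3 and (7.8), the residual

$$\boldsymbol r^k:=\boldsymbol A(\nabla u^\flat)+\Phi\boldsymbol e_1+\tau\,\mathbf{curl}\,\psi^k-\boldsymbol L_0(\boldsymbol p^{k-1},\boldsymbol p^k)$$

thus satisfies $\|\boldsymbol r^k\|_\omega\le C\delta\mu$.

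For $1\le k\le K$, the level $\ell_{n+k}$ lies between $\ell+1$ and $\ell+K$. Write $\epsilon:=\epsilon_{n+k}$ and $\mathbb H:=\mathbb H_\epsilon(\nabla u_{n+k-1})$. Since curls are orthogonal to gradients, (3.2) becomes

$$(\mathbb H\nabla(u_{n+k}-U^k),\nabla v)=(\boldsymbol g^k,\nabla v)\qquad\forall v\in V_{\ell_{n+k}},$$

where

$$\boldsymbol g^k:=\boldsymbol r^k+\mathbb H(\boldsymbol p^k-\nabla U^k)+\boldsymbol L_0(\boldsymbol p^{k-1},\boldsymbol p^k)-\boldsymbol L_\epsilon(\nabla u_{n+k-1},\boldsymbol p^k).$$

Put $d_k:=\|\nabla u_{n+k}-\boldsymbol p^k\|_\omega$. We apply Lemma 6.1 and bound the last difference by Lemma 2.1 and (7.10). With (7.8) and (7.9), this gives

$$d_k\le C_1(d_{k-1}+\delta\mu).$$

Here $C_1\ge1$ depends only on $m$, and in particular not on $M$. Also $d_0\le2h^{1+a}\le\delta\mu$, by (7.4) and (7.7).

Choose $M$ with $2^{M/2}\ge128C_1$. Then $\delta\le(4C_1)^{-K}$, and

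$$d_k\le(2C_1)^k\delta\mu\le2^{-K}\mu,\qquad0\le k\le K.$$

*Step 7: the lower bound.* Let $7\nu\le k\le8\nu$. On the copy of $N$ at each clean point of $\mathcal Y_*$,

$$\|\nabla(u_{n+k}-u^\flat)\|_N\ge\tau\|\xi^k\|_G-d_k\overset{(5.3)}\ge(2^{k-5}-C\delta-2^{-K})\mu\ge2^{k-6}\mu.$$

There are at least $J/2$ such copies, and they are disjoint. By (7.5),

$$E_{n+k}\ge2^{k-7}\mu J^{1/2}-h\ge(2^{2\nu-7}-1)h>2^\nu h.$$

This is (4.2), so $f_\ell\in\mathcal O_\ell$. □

### 7.3 Genericity

*Proof of Theorem 4.1.* Since all $\epsilon_n$ are positive, each iterate of a given run depends continuously on $f\in L^2(\Omega)$. So do $u$ and $u^{\epsilon_n}$.

Membership in $\mathcal O_\ell$ involves only finitely many initial segments, namely those of length at most $h_\ell^{-a}+8\nu_\ell$. For each of them, the failure of (4.1) and the validity of (4.2) are open conditions. Hence $\mathcal O_\ell$ is open.

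By Lemma 7.1 and Proposition 7.2, the set $\bigcup_{\ell\ge L}\mathcal O_\ell$ is dense for every $L$. Baire's theorem now shows that

$$\mathcal G:=\bigcap_{L\ge\ell_1}\ \bigcup_{\ell\ge L}\big(\mathcal O_\ell\setminus\{0\}\big)$$

is a dense $G_\delta$ set. □

## 8 Conclusion and future work

The optimal cost observed in [6] cannot be proved for all $f\in L^2(\Omega)$, and changing the estimators or stopping criteria does not help. It fails for generic loads when $m\ge200$, already with piecewise affine elements on uniform meshes of the square, where the solution lies in $H^2(\Omega)$. The guaranteed error bounds of [6] are not affected.

The result is asymptotic. The proof needs extremely fine meshes and does not contradict the computations in [6]. It also does not cover a fixed piecewise polynomial load, the case assumed there for simplicity. Since $\mathcal O_\ell$ is open, however, it does contain polynomial loads for each sufficiently large $\ell$.

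We do not know whether a single smooth load can fail on infinitely many levels, or whether the result extends to adaptively refined meshes. It is also open whether the loss can be a power of the cost. The square root in our bound arises because $K$ Newton steps use about $2K$ nested laminations, each with a scale ratio exponential in $K$.
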